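\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rad}{\mathcal{R}_{\mathcal{M}}}
\newcommand{\x}{\mathbf{x}}

\begin{document}

\title{\textbf{Structured Sparsity and the Capacity of a Regularizer}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a data dependent bound on the Rademacher complexity of the structured sparsity classes of Maurer and Pontil. The logarithm of the effective number of operators is replaced by an entropy functional, which we call the capacity. The new bound is smaller than theirs on every nonzero sample, can be smaller by an arbitrarily large factor, and admits uncountable families of operators. It comes with a matching lower bound for each individual regularizer built from diagonal operators, a class which includes all of their examples: the capacity determines the worst-case complexity up to a universal constant, and asymptotically up to a factor of two. For the group Lasso with any system of overlapping groups we obtain the exact leading term. It depends on the groups only through their fractional covering number.
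\end{abstract}

\section{Introduction}

Many regularizers for linear prediction are generated by a set $\M$ of linear operators. The known general bounds on their Rademacher complexity charge for the number of these operators. Such bounds are tight for the Lasso, but they can be far from the truth when the operators overlap. We identify the quantity which should take the place of this number.

Let $H\neq\{0\}$ be a real separable Hilbert space. Let $\M$ be a set of symmetric operators on $H$ which is bounded in operator norm and has no common nonzero null vector. Following Maurer and Pontil \cite{MP}, put
\[
\|\beta\|_{\M}=\inf\Big\{\sum_{M\in\M}\|v_M\| : \sum_{M\in\M}Mv_M=\beta\Big\},
\qquad
\|z\|_*=\sup_{M\in\M}\|Mz\| .
\]
We allow $\M$ to be uncountable, with at most countably many $v_M$ nonzero. The supremum of $\langle\beta,z\rangle$ over $\|\beta\|_\M\le1$ equals $\|z\|_*$: one inequality is Cauchy--Schwarz, and the other follows by taking $\beta=Mv$ with $\|v\|\le 1$. The empirical Rademacher complexity of the unit ball on a sample $\x=(x_1,\dots,x_n)\in H^n$ is therefore
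\[
\Rad(\x)=\frac2n\,\E\sup_{\|\beta\|_\M\le1}\sum_{i=1}^n\epsilon_i\langle\beta,x_i\rangle
=\frac2n\,\E\Big\|\sum_{i=1}^n\epsilon_ix_i\Big\|_* ,
\]
where the $\epsilon_i$ are independent uniform signs. Bounds on $\Rad$ give uniform bounds on the estimation error for Lipschitz losses \cite{BM}. We assume $\x\ne0$ throughout.

For countable $\M$, the main theorem of \cite{MP} states that
\begin{equation}\label{eq:MP}
\Rad(\x)\le\frac{2^{3/2}}{n}\sqrt{A}\,\Big(2+\sqrt{\ln (B/A)}\Big),
\end{equation}
where
\[
A=\sup_{M\in\M}\sum_i\|Mx_i\|^2,\qquad B=\sum_{M\in\M}\sum_i\|Mx_i\|^2\le|\M|A .
\]
For $4\le|\M|<\infty$, Maurer, Pontil and Romera-Paredes \cite{MPR} later proved
\begin{equation}\label{eq:MPR}
\Rad(\x)\le\frac2n\Big(\sqrt A+4\sqrt{\lambda_{\max}\ln|\M|}\Big),
\end{equation}
where $\lambda_{\max}$ is the largest eigenvalue of any of the matrices $(\langle Mx_i,Mx_k\rangle)_{i,k}$.

\bigskip
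To account for overlaps we split the operators into common parts. A \emph{resolution} of $\M$ consists of at most countably many bounded operators $Q_j$ and weights $\mu_j:\M\to[0,\infty)$ such that
\[
\|Mz\|^2=\sum_j\mu_j(M)\|Q_jz\|^2\qquad\text{for all } M\in\M,\ z\in H .
\]
Every countable $\M$ has the \emph{trivial resolution}, in which the $Q_j$ are the members of $\M$ and $\mu_j$ is the indicator of $Q_j$. Given a resolution and a nonnegative sequence $w=(w_j)$, let
\[
A(w)=\sup_{M\in\M}\sum_jw_j\mu_j(M),\qquad S(w)=\sum_jw_j\sup_{M\in\M}\mu_j(M),
\]
and define the \emph{capacity}
\begin{equation}\label{eq:cap}
\C(w)=\sup_\pi\sum_jw_j\int_0^\infty h\big(\pi\{\mu_j>t\}\big)\,dt,
\qquad h(p)=p\ln\frac ep .
\end{equation}
Here $h(0)=0$, and $\pi$ ranges over the finitely supported probability measures on $\M$.

We also need the inverse of the rate function of a random sign. For $\theta\in[0,1]$ and $y\in[0,\infty]$ let
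\[
\psi(\theta)=\tfrac{1+\theta}2\ln(1+\theta)+\tfrac{1-\theta}2\ln(1-\theta),
\qquad
\gamma(y)=\max\{\theta\in[0,1]:\psi(\theta)\le y\}.
\]
Then $\gamma(y)\sim\sqrt{2y}$ as $y\to0$, and
\begin{equation}\label{eq:gamma}
\min\{1,\sqrt y\}\le\gamma(y)\le\min\{1,\sqrt{2y}\}.
\end{equation}
Our upper bound is the following.

\begin{theorem}\label{thm:main}
Fix a resolution of $\M$. Let $\tau_j$ be the trace and $\lambda_j$ the largest eigenvalue of the matrix $(\langle Q_jx_i,Q_jx_k\rangle)_{i,k}$, so that $A=A(\tau)$. Then
\begin{equation}\label{eq:main}
\Rad(\x)\le2\sqrt{\frac An}\;\gamma\Big(\frac{\C(\tau)}{nA}\Big)\le\frac{2^{3/2}}n\sqrt{\C(\tau)}
\end{equation}
and
\begin{equation}\label{eq:spectral}
\Rad(\x)\le\frac2n\Big(\sqrt A+\sqrt{2\,\C(\lambda)}\Big).
\end{equation}
\end{theorem}

A simple estimate of the capacity shows that the sum over $\M$ inside the logarithm of \eqref{eq:MP} can be replaced by a supremum.

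\begin{corollary}\label{cor:sup}
With the same notation,
\[
\Rad(\x)\le\frac{2^{3/2}}n\sqrt{A\Big(1+\ln\frac{S(\tau)}A\Big)} .
\]
If $\mathbf X$ consists of $n$ independent copies of a random vector $X$ with $\|X\|_*\le1$, and $\E\sum_j\|Q_jX\|^2\sup_M\mu_j(M)\le R^2$ for some $R\ge1$, then
\[
\E\,\Rad(\mathbf X)\le 2^{3/2}\sqrt{\frac{1+\ln R^2}{n}} .
\]
\end{corollary}

Since $S(\tau)\le\sum_j\tau_j\sum_M\mu_j(M)=B$, the corollary improves \eqref{eq:MP} for every resolution. For the trivial resolution $\C(\lambda)\le\lambda_{\max}\ln(e|\M|)$, so \eqref{eq:spectral} improves \eqref{eq:MPR}. Section \ref{sec:examples} shows that the gain over both bounds can be arbitrarily large.

\bigskip
The main point of this paper is that the capacity is the right quantity for each regularizer separately. Call $\M$ \emph{diagonal} if $H$ is an orthogonal sum of nonzero subspaces $H_j$, with projections $P_j$, and each $M\in\M$ has the form $\sum_j\sqrt{\mu_j(M)}\,P_j$. In this case we always use the resolution $Q_j=P_j$. All the examples in \cite{MP} are diagonal. Define
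\begin{align*}
\kappa(\M)&=\sup\{\C(w): w\ge0\text{ finitely supported},\ A(w)\le1\}\in[1,\infty],\\
W_n(\M)&=\sup\{\Rad(\x):\|x_i\|_*\le1\text{ for all }i\}.
\end{align*}

\begin{theorem}\label{thm:every}
For every diagonal $\M$ and every $n$, with $\kappa=\kappa(\M)$,
\[
\gamma\Big(\frac\kappa n\Big)-\frac{15}{\sqrt n}\le W_n(\M)\le2\gamma\Big(\frac\kappa n\Big).
\]
Moreover,
\[
\frac1{16}\min\Big\{1,\sqrt{\frac\kappa n}\Big\}\le W_n(\M)\le2^{3/2}\min\Big\{1,\sqrt{\frac\kappa n}\Big\}.
\]
\end{theorem}

The ratio of the two bounds in the first display tends to $2$ as $\min\{n,\kappa\}\to\infty$, uniformly in $\M$.

For the group Lasso with overlap \cite{JOV} this factor disappears. Let $\G$ be any collection of sets covering the indices $j$, and let $\M_\G=\{P_J:J\in\G\}$, where $P_J=\sum_{j\in J}P_j$. Put
\[
\rho(\G)=\sup\Big\{\sum_jw_j:\ w\ge0\text{ finitely supported},\ \sum_{j\in J}w_j\le1\text{ for all }J\in\G\Big\}.
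\]
For a finite index set, linear programming duality identifies $\rho(\G)$ with the \emph{fractional covering number}. This is the least total weight that can be placed on the groups so that every index is covered with weight at least one.

\begin{theorem}\label{thm:groups}
We have $\kappa(\M_\G)=\ln(e\rho(\G))$. For $r\in[1,\infty]$, let $W_{n,r}(\G)$ be the supremum of $\mathcal R_{\M_\G}(\x)$ over the samples with $\|x_i\|_*\le1$ and $\|x_i\|^2\le r$ for all $i$. Then, with $N=\min\{\rho(\G),r\}$,
\[
2\gamma\Big(\frac{\ln(eN)}n\Big)-\frac{20}{\sqrt n}\le W_{n,r}(\G)\le2\gamma\Big(\frac{\ln(eN)}n\Big).
\]
\end{theorem}

Here the ratio of the two bounds tends to $1$ whenever $\min\{n,N\}\to\infty$. To first order, every system of overlapping groups thus has the worst-case complexity of the ordinary Lasso in dimension $\rho(\G)$.

\bigskip
The closest earlier results are \eqref{eq:MP} and \eqref{eq:MPR}. Bounds for particular families, such as $\ell_1$ and $\ell_p$ combinations of kernels, are given in \cite{CMR,KB}. Obozinski and Bach \cite{OB} found fractional covers in the convex relaxation underlying the group Lasso with overlap.

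Our upper bound uses the method of bounding an expected maximum through marginal distributions, due to Meilijson and N\'adas \cite{MN}. It is also related to the entropy bounds of Russo and Zou \cite{RZ}. The integral in \eqref{eq:cap} is the mean of $\mu_j$ plus its cumulative residual entropy \cite{RCVW}.

Theorem \ref{thm:every} has a classical antecedent in the work of Maurey and Pisier on Banach lattices: a $2$-convex lattice has type $2$ unless it contains the spaces $\ell_\infty^m$ uniformly on disjoint vectors (see \cite[Sections 1.d and 1.f]{LT}). The submultiplicativity arguments of that theory can be made quantitative, and they inspired Lemma \ref{lem:key}. What we add is an explicit data dependent functional, the factor $2$ uniformly over regularizers and sample sizes, and the exact constant for every group system.

Section \ref{sec:examples} evaluates the bounds for several regularizers, and Section \ref{sec:proofs} contains the proofs. Section \ref{sec:extension} gives a lower bound when the traces $\tau_j$ are prescribed as well. We close with some open questions.

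\section{Examples}\label{sec:examples}

Upper estimates of the capacity come from the tangents of the concave function $h$:
\begin{equation}\label{eq:tangent}
h(p)\le up+e^{-u}\qquad(0\le p\le1,\ u\ge0).
\end{equation}

\subsection{The Lasso and the Group Lasso}

For the Lasso in $\mathbb R^d$, or the group Lasso with $d$ disjoint groups, we have $\rho=d$. Theorem \ref{thm:groups} replaces the factor $2+\sqrt{\ln d}$ of \cite{MP} by $\sqrt{1+\ln d}$, and it remains sharp when $\ln d$ is proportional to $n$.

For the weighted Lasso, $\M=\{\alpha_kP_k:k\ge1\}$, use the trivial resolution. Inequality \eqref{eq:tangent} with $u=a/\tau_k$ gives
\[
\C(\tau)\le a+\sum_{k:\,\tau_k>0}\tau_ke^{-a/\tau_k}\qquad(a>0).
\]
If $\|x_i\|_\infty\le1$ and $\alpha_k^2\le1/\ln(k+1)$, the choice $a=2n$ yields $\C(\tau)\le3n$, hence $\Rad(\x)\le5/\sqrt n$. So the condition $\sum_k\alpha_k^2<\infty$ of \cite{MP} is not needed. In these cases without overlap, the order of magnitude also follows from the familiar weighted union bound (see e.g.\ \cite{vH}).

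\subsection{Overlapping Groups}

For $\M_\G$ the capacity is the value of a concave program,
\[
\C(w)=\sup\Big\{\sum_jw_jh(a_j):a\in\operatorname{conv}\{1_J:J\in\G\}\Big\}.
\]
If every group has $w$-weight one, then $\C(w)-1$ is the Shannon capacity of the channel which sends a group $J$ to an index $j\in J$ with probability $w_j$. This explains the name.

We have $S(\tau)=\sum_i\|x_i\|^2$, whatever the overlaps. The second moment condition in Corollary \ref{cor:sup} is therefore just $\E\|X\|^2<\infty$. In \cite{MP} each coordinate is counted once for every group containing it. For instance, if $\G$ consists of all pairs of coordinates of $\ell_2$, then $B=\infty$ on every nonzero sample, while our bound is finite.

Suppose that $H=\mathbb R^d$, that all groups have size $k$, and that all coordinates lie in the same number of groups. Uniform weights on the coordinates and on the groups show that $\rho=d/k$. Hence
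\[
W_n(\M_\G)\sim2^{3/2}\sqrt{\frac{\ln(d/k)}n}\qquad\text{if } d/k\to\infty\text{ and }\ln(d/k)=o(n).
\]
This covers cyclic intervals, block designs and the $k$-support norm \cite{AFS}, whose groups are all the $k$-subsets. For the $k$-support norm with $d=2k$, on the sample $x_i=(1,\dots,1)/\sqrt k$, both \eqref{eq:MP} and \eqref{eq:MPR} are of order $\sqrt{d/n}$. Theorem \ref{thm:groups} gives at most $4/\sqrt n$ on every sample with $\|x_i\|_*\le1$.

\subsection{Regularizers Generated from Cones}

The regularizers of \cite{MMP} have dual norms of the form $\|z\|_*^2=\sup_\mu\sum_j\mu_jz_j^2$, where $\mu$ ranges over the probability vectors in a convex cone (see \cite{MP}). Theorem \ref{thm:every} applies to every such cone, even one with uncountably many extreme rays.

For the wedge, the cone of decreasing positive vectors in $\mathbb R^d$,
\[
\|z\|_*^2=\max_{k\le d}\frac1k\sum_{j\le k}z_j^2 .
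\]
Summation by parts gives $S(w)=\sum_jw_j/j\le(1+\ln d)A(w)$, so $\kappa\le1+\ln(1+\ln d)$ by Lemma \ref{lem:envelope} below.

Conversely, let $a\ge2$ be an integer and $m=\lfloor\log_ad\rfloor\ge1$. Put $w_{a^s}=a^s-a^{s-1}$ for $1\le s\le m$, and $w_j=0$ otherwise. Then $A(w)\le1$. Lemma \ref{lem:construct}, applied to the operators with $k=a,a^2,\dots,a^m$, gives
\[
W_n(\M)\ge2\sqrt{1-1/a}\;\gamma\Big(\frac{\ln m}n\Big)-\frac{12}{\sqrt n}.
\]
Taking $a=\lceil\ln\ln d\rceil$ we conclude that
\[
W_n(\M)\sim2^{3/2}\sqrt{\frac{\ln\ln d}n}\qquad\text{if } d\to\infty\text{ and }\ln\ln d=o(n).
\]
The bound in \cite{MP} has $\ln d$ in place of $\ln\ln d$.

\subsection{Kernel Learning}

Let $K_1,\dots,K_d$ be kernels and let $\Theta$ be any bounded set of nonnegative weight vectors, with no coordinate vanishing on all of $\Theta$. Consider the union over $\mu\in\Theta$ of the unit balls of the reproducing kernel Hilbert spaces of $\sum_j\mu_jK_j$. Its Rademacher complexity is that of the diagonal family $\{\sum_j\sqrt{\mu_j}P_j:\mu\in\Theta\}$ on the direct sum of the feature spaces.

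Theorem \ref{thm:main} applies with $\tau_j$ and $\lambda_j$ the trace and the largest eigenvalue of the $j$-th kernel matrix. Theorem \ref{thm:every} determines, for every $\Theta$, the order of the largest complexity among base kernels with $\sup_{\mu\in\Theta}\sum_j\mu_jK_j(x,x)\le1$.

\section{Proofs}\label{sec:proofs}

We collect some facts on sums of random signs and on the capacity, and then prove the upper and the lower bounds.

\subsection{Notation and Auxiliary Results}

The function $\psi$ satisfies
\[
\psi(\theta)=\sup_{b\ge0}\,(b\theta-\ln\cosh b)=\sum_{k\ge1}\frac{\theta^{2k}}{2k(2k-1)} .
\]
The series gives $\theta^2/2\le\psi(\theta)\le\theta^2\ln2$, and hence \eqref{eq:gamma}. It also shows that $s\mapsto\psi(\sqrt s)$ is convex and increasing. Thus $\gamma^2$ and $\gamma$ are concave, nondecreasing and zero at the origin. In particular $\gamma^2$ is subadditive, and $a\mapsto a\gamma^2(c/a)$ is nondecreasing for each $c\ge0$.

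The function $h$ is increasing on $[0,1]$, with $h(1)=1$. We write $q_m(p)=1-(1-p)^m$. By the Bonferroni inequalities,
\begin{equation}\label{eq:bonf}
mp-\tfrac12(mp)^2\le q_m(p)\le mp .
\end{equation}
We use the following case of the Efron--Stein inequality \cite[Corollary 3.2]{BLM}. If a function of $n$ independent variables changes by at most $2$ when any one variable is changed, then its variance is at most $n$.

The exponential moment estimates in the next proof are known; see Pinelis \cite{Pin} for the method of (i) and Hsu, Kakade and Zhang \cite{HKZ} for that of (ii).

\begin{lemma}\label{lem:cond}
Let $y_1,\dots,y_n\in H$ have a Gram matrix with trace $\tau$ and largest eigenvalue $\lambda$. Let $Y=\|\sum_i\epsilon_iy_i\|^2$, and let $E$ be an event of probability $p>0$. Then
\begin{itemize}
\item[\emph{(i)}] $\E[Y\mid E]\le n\tau\,\gamma^2\big(\ln(e/p)/n\big)$;
\item[\emph{(ii)}] $\E[Y\mid E]\le\dfrac{\tau}{1-s}+\dfrac{2\lambda}s\ln\dfrac1p$ for every $s\in(0,1)$.
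\end{itemize}
\end{lemma}

\begin{proof}
We may assume $\tau>0$.

(i) The function $s\mapsto\cosh\sqrt s$ is convex, and $\|u\pm v\|^2=\|u\|^2+\|v\|^2\pm2\langle u,v\rangle$. For fixed $\|u\|$ and $\|v\|$, the average of $\cosh\|u+v\|$ and $\cosh\|u-v\|$ is therefore largest for collinear vectors, where it equals $\cosh\|u\|\cosh\|v\|$. Induction and the concavity of $s\mapsto\ln\cosh\sqrt s$ give, for $a\ge0$,
\[
\E\cosh(a\sqrt Y)\le\prod_i\cosh(a\|y_i\|)\le\cosh^n\big(a\sqrt{\tau/n}\big).
\]
Since $Y\le n\tau$, we can write $\E[Y\mid E]=n\tau\theta^2$ with $\theta\in[0,1]$. Put $a=b\sqrt{n/\tau}$. By Jensen's inequality,
\[
\frac p2e^{nb\theta}\le p\cosh(nb\theta)\le p\,\E\big[\cosh(a\sqrt Y)\mid E\big]\le\cosh^nb .
\]
Taking logarithms and the supremum over $b\ge 0$ gives $n\psi(\theta)\le\ln(2/p)\le\ln(e/p)$.

(ii) Let $g$ be a standard Gaussian vector in the span of the $y_i$, let $\ell_k$ be the eigenvalues of the Gram matrix, and put $a=s/\lambda$. Then
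\[
\E e^{aY/2}=\E\, e^{\sqrt a\sum_i\epsilon_i\langle g,y_i\rangle}
\le\E\, e^{\frac a2\sum_i\langle g,y_i\rangle^2}
=\prod_k(1-a\ell_k)^{-1/2}\le\exp\frac{a\tau}{2(1-s)} .
\]
By Jensen's inequality the left side is at least $p\exp(a\,\E[Y\mid E]/2)$. Now take logarithms.
\end{proof}

Let $T_1,\dots,T_m$ be independent copies of $\epsilon_1+\dots+\epsilon_n$, and put $G_m=\E\max_{s\le m}|T_s|$. We bound $G_m$ from below by the usual change of measure.

\begin{lemma}\label{lem:walks}
For all $m,n\ge1$,
\[
G_m\ge n\gamma\Big(\frac{\ln m}n\Big)-5\sqrt n,\qquad
G_m\ge\sqrt{\frac n3},\qquad
G_m^2\ge\frac{n\min\{n,\ln(em)\}}{103}.
\]
\end{lemma}

\begin{proof}
Let $\theta_0=\gamma((\ln m)/n)$ and $\theta=\theta_0-2/\sqrt n$. For the first inequality we may assume $\theta\ge0$. Consider the law under which the signs are independent with mean $\theta$. With respect to it, the uniform law has density $\exp(-n\psi(\theta)-\psi'(\theta)(T-n\theta))$, where $T$ is the sum of the signs. By Chebyshev's inequality, $|T-n\theta|\le2\sqrt n$ has probability at least $3/4$ under the biased law. Using the convexity of $\psi$ we get
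\[
\Pr\{T_1\ge n\theta_0-4\sqrt n\}\ge\tfrac34e^{-n\psi(\theta)-2\sqrt n\,\psi'(\theta)}\ge\tfrac34e^{-n\psi(\theta_0)}\ge\frac3{4m}.
\]
So $\max_s|T_s|\ge n\theta_0-4\sqrt n$ with probability at least $1-e^{-3/4}>1/2$.

Regard the $i$-th signs of all $m$ sums as one variable. The Efron--Stein inequality shows that $\max_s|T_s|$ has variance at most $n$. By the one-sided Chebyshev inequality it is at least $G_m+\sqrt n$ with probability at most $1/2$. The first inequality follows.

The second follows from H\"older's inequality, since $\E T_1^2=n$ and $\E T_1^4\le3n^2$. Together they give $n\theta_0\le(1+5\sqrt3)G_m\le10\,G_m$. Hence $n\min\{n,\ln m\}+n\le103\,G_m^2$ by \eqref{eq:gamma}.
\end{proof}

\subsection{Properties of the Capacity}

\begin{lemma}\label{lem:envelope}
For every resolution, every $w\ge0$ and every $u\ge0$,
\[
A(w)\le\C(w)\le uA(w)+e^{-u}S(w).
\]
\end{lemma}

\begin{proof}
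Point masses $\pi$ give the first inequality. For the second, integrate \eqref{eq:tangent} with $p=\pi\{\mu_j>t\}$ over $0\le t<\sup_M\mu_j(M)$, multiply by $w_j$ and sum.
\end{proof}

For a nonnegative random variable $f$ with finitely many values, let
\[
\Phi(f)=\int_0^\infty h(\Pr\{f>t\})\,dt .
\]
This functional is monotone and positively homogeneous, and $\Phi(f+\delta)=\Phi(f)+\delta$ for $\delta\ge0$. Since $h(p)=\int_0^1\min\{1,p/u\}\,du$ and $\Pr\{f>t\}$ is nonincreasing in $t$,
\[
\Phi(f)=\int_0^1\!\!\int_0^\infty\min\Big\{1,\frac{\Pr\{f>t\}}u\Big\}\,dt\,du
=\int_0^1\min_{a\ge0}\Big(a+\frac{\E(f-a)_+}u\Big)du .
\]
Jensen's inequality then shows that, for every $\sigma$-algebra $\mathcal F$,
\begin{equation}\label{eq:conditioning}
\Phi(\E[f\mid\mathcal F])\le\Phi(f).
\end{equation}

For the rest of this subsection $\M$ is diagonal. The weights $\mu_j$ are then bounded and not identically zero. So $0<A(w)\le\C(w)<\infty$ for every finitely supported $w\ne0$. Define
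\begin{align*}
D_m(w)&=\sup_{M_1,\dots,M_m\in\M}\ \frac1m\sum_jw_j\max_{s\le m}\mu_j(M_s),\\
b_m&=\sup\{D_m(w):w\ge0\text{ finitely supported},\ A(w)\le1\}.
\end{align*}
We have $A(w)/m\le D_m(w)\le A(w)$, so $1/m\le b_m\le1$. A value of $b_m$ near one means that some $m$ operators carry almost their full weight on disjoint sets of indices. We also use the truncated capacity
\[
\C_m(w)=\sup_\pi\sum_jw_j\int_0^\infty h_m\big(\pi\{\mu_j>t\}\big)dt,
\qquad h_m(p)=\min\big\{h(p),\,p(\ln m+\tfrac12)\big\}.
\]

The next lemma is the central step. It shows that a large capacity forces the existence of exponentially many essentially disjoint operators.

\begin{lemma}\label{lem:key}
Let $\M$ be diagonal, $w\ge0$ finitely supported and $m\ge1$. Then
\begin{equation}\label{eq:key}
D_m(w)\ln(em)\le\C(w)\le\C_m(w)+b_m\,\C(w).
\end{equation}
Consequently, with $\kappa=\kappa(\M)\in[1,\infty]$,
\begin{equation}\label{eq:bm}
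1-\frac{\ln m+1/2}{\kappa}\le b_m\le\frac{\kappa}{\ln(em)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $\pi$ be the empirical measure of $M_1,\dots,M_m$. For $t<\max_s\mu_j(M_s)$ we have $h(\pi\{\mu_j>t\})\ge h(1/m)=\ln(em)/m$. This proves the first inequality in \eqref{eq:key}.

For the second we start from the scalar inequality
\begin{equation}\label{eq:scalar}
h(p)\le h_m(p)+\frac1m\,h(q_m(p))\qquad(0\le p\le1).
\end{equation}
It suffices to show that $h(p)-h(q_m(p))/m\le p(\ln m+1/2)$ for $p>0$. Put $y=mp$. If $y\ge e$, then already $h(p)\le p\ln m$. If $y<e$, then \eqref{eq:bonf} gives
\[
h(q_m(p))\ge q_m(p)\ln(e/y)\ge(y-y^2/2)\ln(e/y).
\]
Since $y\ln(e/y)\le1$, it follows that
\[
h(p)-\frac1mh(q_m(p))\le p\ln m+\frac p2\,y\ln\frac ey\le p\Big(\ln m+\frac12\Big).
\]

Now fix a finitely supported $\pi$. Let $M_1,\dots,M_m$ be independent with law $\pi$, and put $\nu_j=\frac1m\max_s\mu_j(M_s)$. Then $\Pr\{m\nu_j>t\}=q_m(\pi\{\mu_j>t\})$, so \eqref{eq:scalar} yields
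\begin{equation}\label{eq:split}
\sum_jw_j\Phi(\mu_j(M_1))\le\C_m(w)+\sum_jw_j\Phi(\nu_j).
\end{equation}
It remains to bound the last sum by $b_m\C(w)$.

Let $F$ be the support of $w$. Let $K\subset\mathbb R^F$ be the closed convex hull of the vectors $(\mu_j(M))_{j\in F}$, $M\in\M$. It is compact, so $K-\mathbb R_+^F$ is closed and convex. We claim that every value of the random vector $(\nu_j/b_m)_{j\in F}$ lies in $K-\mathbb R^F_+$. Otherwise some $v\in\mathbb R^F$ would separate it strictly from this set. Such a $v$ must be nonnegative, and it would satisfy $\sum_jv_j\nu_j>b_mA(v)$. This is impossible, because $\sum_jv_j\nu_j\le D_m(v)\le b_mA(v)$.

Let $\delta>0$. By the claim, for each of the finitely many values of $(M_1,\dots,M_m)$ we can choose a finitely supported conditional law for a further random operator $M'\in\M$ such that
\[
\nu_j\le b_m\big(\E[\mu_j(M')\mid M_1,\dots,M_m]+\delta\big)\qquad\text{for all } j\in F .
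\]
By \eqref{eq:conditioning} and the other properties of $\Phi$, we get $\Phi(\nu_j)\le b_m(\Phi(\mu_j(M'))+\delta)$. The law of $M'$ is finitely supported, hence admissible in \eqref{eq:cap}. Therefore
\[
\sum_jw_j\Phi(\nu_j)\le b_m\,\C(w)+\delta\sum_jw_j .
\]
Let $\delta\to0$, substitute in \eqref{eq:split} and take the supremum over $\pi$. This proves \eqref{eq:key}.

Finally, $\C_m(w)\le(\ln m+1/2)A(w)$ and $\C(w)$ is finite. Thus $(1-b_m)\C(w)\le\ln m+1/2$ whenever $A(w)\le1$. Taking the supremum over such $w$, here and in the first inequality of \eqref{eq:key}, gives \eqref{eq:bm}.
\end{proof}

\subsection{Data and Distribution Dependent Bounds}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $Z=\sum_i\epsilon_ix_i$, $Y_j=\|Q_jZ\|^2$ and $\delta>0$. For each of the $2^n$ sign vectors choose $M_\epsilon\in\M$ with $\|M_\epsilon Z\|^2\ge\|Z\|_*^2-\delta$. The law of $M_\epsilon$ is finitely supported. Let $E_{j,t}$ be the event $\{\mu_j(M_\epsilon)>t\}$ and let $p_j(t)$ be its probability. Then
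\begin{equation}\label{eq:layers}
\E\|Z\|_*^2-\delta\le\sum_j\E[\mu_j(M_\epsilon)Y_j]=\sum_j\int_0^\infty p_j(t)\,\E[Y_j\mid E_{j,t}]\,dt,
\end{equation}
where the integrand is zero if $p_j(t)=0$.

Consider the measure $\tau_jp_j(t)\,dt$ on the pairs $(j,t)$. Its total mass is $a=\E\sum_j\tau_j\mu_j(M_\epsilon)\le A$, and the integral of $\ln(e/p_j(t))$ against it is at most $\C(\tau)$. If $a=0$, the right side of \eqref{eq:layers} vanishes. Otherwise Lemma \ref{lem:cond}(i) and Jensen's inequality bound it by
\[
n\sum_j\int_0^\infty\gamma^2\Big(\frac{\ln(e/p_j(t))}n\Big)\tau_jp_j(t)\,dt
\le na\,\gamma^2\Big(\frac{\C(\tau)}{na}\Big)\le nA\,\gamma^2\Big(\frac{\C(\tau)}{nA}\Big).
\]
Let $\delta\to0$ and use $\Rad(\x)\le\frac2n(\E\|Z\|_*^2)^{1/2}$. Together with \eqref{eq:gamma} this proves \eqref{eq:main}.

Using Lemma \ref{lem:cond}(ii) in \eqref{eq:layers} instead, we obtain
\[
\E\|Z\|_*^2\le\frac A{1-s}+\frac{2\,\C(\lambda)}s\qquad(0<s<1).
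\]
The infimum of the right side is $(\sqrt A+\sqrt{2\C(\lambda)})^2$, which proves \eqref{eq:spectral}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sup}]
By \eqref{eq:main} and Lemma \ref{lem:envelope}, for every $u\ge0$,
\[
\Rad(\x)^2\le\frac8{n^2}\big(uA+e^{-u}S(\tau)\big).
\]
For the first assertion we may assume $S(\tau)<\infty$ and take $u=\ln(S(\tau)/A)\ge0$. For the second, take $u=\ln R^2$ and use $A\le n$, $\E S(\tau)\le nR^2$ and Jensen's inequality.
\end{proof}

\subsection{Matching Lower Bounds}

The extremal data are obtained by assigning each index to one of $m$ operators, and making the coordinates assigned to the same operator perfectly correlated.

\begin{lemma}\label{lem:construct}
Let $\M$ be diagonal, $w\ge0$ finitely supported, $M_1,\dots,M_m\in\M$ and $D=\frac1m\sum_jw_j\max_s\mu_j(M_s)$. There is a random vector $X$ with $\|P_jX\|^2=w_j$ for all $j$, whose independent copies $\mathbf X=(X_1,\dots,X_n)$ satisfy
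\[
\E\Big\|\sum_i\epsilon_iX_i\Big\|_*^2\ge D\,G_m^2 .
\]
If $A(w)\le1$, then $\|X\|_*\le1$ and
\[
\E\,\Rad(\mathbf X)\ge2\sqrt D\,\gamma\Big(\frac{\ln m}n\Big)-\frac{12}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
For each $j$ choose a unit vector $e_j\in H_j$ and an index $s(j)$ maximizing $\mu_j(M_s)$. With independent uniform signs $\xi_{is}$, put
\[
X_i=\sum_j\sqrt{w_j}\,\xi_{i,s(j)}\,e_j,\qquad c_s=\sum_{j:\,s(j)=s}w_j\mu_j(M_s).
\]
The average of the $c_s$ is $D$. The sums $T_s=\sum_i\epsilon_i\xi_{is}$ are independent copies of a sum of $n$ signs, and $Z=\sum_i\epsilon_iX_i$ satisfies
\[
\|Z\|_*^2\ge\|M_sZ\|^2\ge c_sT_s^2\qquad\text{for every }s .
\]
Let $s^*$ maximize $|T_s|$, with ties broken uniformly at random. By symmetry $s^*$ is uniformly distributed and independent of $\max_s|T_s|$. Hence $\E\|Z\|_*^2\ge D\,\E\max_sT_s^2\ge DG_m^2$.

If $A(w)\le1$, then $\|X_i\|_*^2=A(w)\le1$ and $D\le1$. The Efron--Stein inequality, applied to the independent vectors $\epsilon_iX_i$, bounds the variance of $\|Z\|_*$ by $n$. Thus $\E\|Z\|_*\ge\sqrt D\,G_m-\sqrt n$. Lemma \ref{lem:walks} completes the proof.
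\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:every}]
Restricting $\tau$ to finite sets of indices and passing to the limit shows that $\C(\tau)\le\kappa A$. If $\|x_i\|_*\le1$ for all $i$, then $A\le n$, and \eqref{eq:main} gives $W_n(\M)\le2\gamma(\kappa/n)$.

By Lemma \ref{lem:construct}, for every $m$,
\[
W_n(\M)\ge2\sqrt{b_m}\,\gamma\Big(\frac{\ln m}n\Big)-\frac{12}{\sqrt n}.
\]
If $\kappa=\infty$, then $b_m=1$ by \eqref{eq:bm}, and we take $m=2^n$. Otherwise take $m=\lfloor e^{(\kappa-1)/2}\rfloor\ge1$. Then $b_m\ge1/2$ by \eqref{eq:bm}, and $\kappa\le2\ln m+1+2\ln2\le2\ln m+3$. The subadditivity of $\gamma^2$ and \eqref{eq:gamma} give
\[
\gamma^2\Big(\frac\kappa n\Big)\le2\gamma^2\Big(\frac{\ln m}n\Big)+\frac6n .
\]
Therefore
\[
W_n(\M)\ge\sqrt2\,\gamma\Big(\frac{\ln m}n\Big)-\frac{12}{\sqrt n}\ge\gamma\Big(\frac\kappa n\Big)-\frac{15}{\sqrt n}.
\]
A sample consisting of $n$ copies of a vector with $\|x\|_*=1$ shows that $W_n(\M)\ge2G_1/n\ge1/\sqrt n$. So $16\,W_n(\M)\ge\gamma(\kappa/n)$, and the second display of the theorem follows from \eqref{eq:gamma}.
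\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:groups}]
Write $\rho=\rho(\G)$. By its definition, $S(w)=\sum_jw_j\le\rho A(w)$ for every nonzero $w\ge0$. If $\rho<\infty$, Lemma \ref{lem:envelope} with $u=\ln\rho$ gives $\kappa\le\ln(e\rho)$.

An admissible sample has $A\le n$ and $S(\tau)\le nN$, so in the same way $\C(\tau)\le n\ln(eN)$. The first bound in \eqref{eq:main} is nondecreasing in both $A$ and $\C(\tau)$. This proves the upper bound on $W_{n,r}(\G)$.

For the converse, let $F$ be a nonempty finite set of indices, and define $\rho_F$ like $\rho$ with $w$ supported in $F$. Then $\rho_F$ increases to $\rho$ as $F$ exhausts the index set. There are only finitely many sets $J\cap F$, and they cover $F$. Linear programming duality therefore provides a vector $w\ge 0$ supported in $F$ and a finitely supported probability measure $\pi$ on $\G$ with
\[
A(w)\le1,\qquad\sum_jw_j=\rho_F,\qquad\pi\{J:j\in J\}\ge1/\rho_F\quad\text{for all }j\in F .
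\]
Thus $\kappa\ge\C(w)\ge\rho_Fh(1/\rho_F)=\ln(e\rho_F)$, and so $\kappa=\ln(e\rho)$.

Let $1\le m\le N$, and draw $J_1,\dots,J_m$ independently from $\pi$. By \eqref{eq:bonf},
\[
\E\,\frac1m\sum_{j\in J_1\cup\dots\cup J_m}w_j\ge\frac{\rho_F}m\,q_m\Big(\frac1{\rho_F}\Big)\ge1-\frac m{2\rho_F}.
\]
Fix groups which attain at least this value, and replace $w$ by its restriction to their union. Now $\sum_jw_j\le m\le r$, so Lemma \ref{lem:construct} produces admissible samples. Letting $F$ grow, we obtain
\begin{equation}\label{eq:grouplower}
W_{n,r}(\G)\ge2\Big(1-\frac m{2\rho}\Big)\gamma\Big(\frac{\ln m}n\Big)-\frac{12}{\sqrt n}.
\end{equation}

If $N=\infty$, take $m=2^n$. Otherwise put $L=\ln(eN)\in[1,N]$ and $m=\lfloor N/L\rfloor\ge N/(2L)$. Then $m/(2\rho)\le1/(2L)$ and $L-\ln m\le\ln(2eL)$. By the concavity of $\gamma$ and \eqref{eq:gamma},
\begin{align*}
\Big(1-\frac m{2\rho}\Big)\gamma\Big(\frac{\ln m}n\Big)
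&\ge\Big(1-\frac1{2L}\Big)\frac{\ln m}L\,\gamma\Big(\frac Ln\Big)\\
&\ge\gamma\Big(\frac Ln\Big)-\frac{1/2+\ln(2eL)}L\sqrt{\frac{2L}n}
\ \ge\ \gamma\Big(\frac Ln\Big)-\frac4{\sqrt n}.
\end{align*}
The last step holds because $(1/2+\ln(2eL))/\sqrt L$ decreases on $[1,\infty)$ and is less than $2.2$ at $L=1$. Substitution in \eqref{eq:grouplower} completes the proof.
\end{proof}

\section{Extension to Prescribed Traces}\label{sec:extension}

Theorem \ref{thm:every} fixes the regularizer and maximizes over the data. The bound \eqref{eq:main} stays close to optimal if the traces $\tau_j=\sum_i\|P_jx_i\|^2$ are fixed as well.

\begin{theorem}\label{thm:profile}
There is a universal constant $c>0$ with the following property. If $\M$ is diagonal, $\kappa=\kappa(\M)\le n$ and $w\ge 0$ is nonzero and finitely supported, then
\[
\frac cn\sqrt{\frac{\C(w)}{\ln(e\kappa)}}\le\sup\{\Rad(\x):\tau=w\}\le\frac{2^{3/2}}n\sqrt{\C(w)} .
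\]
\end{theorem}

If there are $d$ subspaces $H_j$, then $S(w)\le dA(w)$ and so $\kappa\le\ln(ed)$. For $n\ge\ln(ed)$, no bound depending only on $\M$, $n$ and the traces can therefore beat \eqref{eq:main} by more than a factor of order $\sqrt{1+\ln\ln(ed)}$.

\begin{proof}
The upper bound is \eqref{eq:main}. For the lower bound take $m=\lceil e^{2\kappa}\rceil$. Then $b_m\le1/2$ by \eqref{eq:bm}, so $\C(w)\le2\,\C_m(w)$ by \eqref{eq:key}. Also $\ln m+1/2\le4\kappa$.

Let $k_0=\lceil\log_2(4\kappa)\rceil$ and $m_k=\lfloor\exp(2^k-1)\rfloor$ for $0\le k\le k_0$. Given $p\in(0,1]$, let $k\le k_0$ be the largest index with $2^k\le\ln(e/p)$. Then $h_m(p)\le2^{k+1}p$. Moreover $m_kp\le1$, so $q_{m_k}(p)\ge m_kp/2$ by \eqref{eq:bonf}. Hence, for all $p\in[0,1]$,
\[
h_m(p)\le4\sum_{k=0}^{k_0}2^k\,\frac{q_{m_k}(p)}{m_k}.
\]
If $M_1,M_2,\dots$ are independent with law $\pi$, then
\[
\sum_jw_j\int_0^\infty\frac{q_{m_k}(\pi\{\mu_j>t\})}{m_k}\,dt
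=\E\,\frac1{m_k}\sum_jw_j\max_{s\le m_k}\mu_j(M_s)\le D_{m_k}(w).
\]
It follows that $\C(w)\le8\sum_{k\le k_0}2^kD_{m_k}(w)$. Choose $k\le k_0$ with
\[
2^kD_{m_k}(w)\ge\frac{\C(w)}{8(k_0+1)} .
\]
We have $\ln(em_k)\ge2^{k-1}$ and $2^k\le8\kappa\le8n$, so $G_{m_k}^2\ge n2^k/824$ by Lemma \ref{lem:walks}.

Apply Lemma \ref{lem:construct} to $w/n$ and to $m_k$ operators which attain at least half of $D_{m_k}(w/n)$. Some realization $\x$ of the resulting sample has $\tau=w$ and
\[
\E\Big\|\sum_i\epsilon_ix_i\Big\|_*^2\ge\frac{D_{m_k}(w)}{2n}\,G_{m_k}^2\ge\frac{c'\,\C(w)}{\ln(e\kappa)},
\]
with a universal $c'>0$. The Khintchine--Kahane inequality \cite{LO} states that $\E\|Z\|^2\le2(\E\|Z\|)^2$ for a Rademacher sum $Z$ in any normed space. Applied to $\|\cdot\|_*$, it gives the result.
\end{proof}

\section{Conclusion and Future Work}

The number of operators in the bound of Maurer and Pontil can be replaced by a capacity which does not charge repeatedly for their common parts. For every diagonal regularizer the capacity determines the order of the worst-case Rademacher complexity at every sample size. For overlapping groups it reduces to the logarithm of the fractional covering number, plus one, and gives the leading constant as well.

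We have not determined the best possible factor in Theorem \ref{thm:every}, nor whether the term $\ln(e\kappa)$ in Theorem \ref{thm:profile} is needed. Our lower bounds also use diagonality, although Theorem \ref{thm:main} does not. With general operators of rank one, $\|\cdot\|_*$ can be any norm on $\mathbb R^d$, so a full extension of Theorem \ref{thm:every} would amount to estimating the type $2$ constant of an arbitrary normed space. It would be interesting to find non-commuting families for which a capacity of the present kind remains sharp.

\end{document}
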